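# The exact density condition for Stampacchia variational inequalities with densely pseudomonotone multivalued maps in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Yang, Ansari and Kassay proved an existence theorem for multivalued variational inequalities in which pseudomonotonicity is required only at the points of a segment-dense set. For every weakly compact convex subset of a Banach space, of dimension at least two, we determine all sets that can play this role. They are exactly the sets that are dense in the radial topology. For any other set we construct an unsolvable problem whose map has compact convex values of dimension at most three. In particular, ordinary density is insufficient already in the plane. For single-valued maps that are continuous on segments, and domains with nonempty interior, the exact condition is ordinary density.

*MSC:* 49J40; 49J53; 47H04

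*Keywords:* Stampacchia variational inequalities; Dense pseudomonotonicity; Segment-dense sets; Radial topology

## 1. Introduction and formulations

Let $X$ and $Y$ be real Hausdorff topological vector spaces and $C\subseteq Y$ a nonempty convex set. Given maps $T:C\times C\to2^X$ and $F:X\times C\times C\to2^{\mathbb R}$ with nonempty values, Lin et al. [13] studied the *Stampacchia type generalized implicit variational inequality problem*:

$$\text{(SGIVIP)}\qquad\begin{cases}\text{Find }\bar u\in C\text{ such that}\\ \sup F(T(\bar u,\bar u),u,\bar u)\ge0\quad\text{for all }u\in C.\end{cases}$$

Its basic special case, for a subset $C$ of a real Banach space $E$ and a map $T:C\to2^{E^*}$, is

$$\text{(SVIP)}\qquad\begin{cases}\text{Find }\bar u\in C\text{ such that}\\ \sup\langle T(\bar u),u-\bar u\rangle\ge0\quad\text{for all }u\in C.\end{cases}$$

In accordance with [13, Definition 3.4], we call this map *pseudomonotone at* $v\in C$ if, for all $u\in C$,

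$$\sup\langle T(u),v-u\rangle\ge0\quad\text{implies}\quad\sup\langle T(v),v-u\rangle\ge0.\tag{1.1}$$

Luc [14] discovered that, for a single-valued hemicontinuous map on a compact convex set, (1.1) is needed only at the points of a segment-dense set $C_0\subseteq C$. Theorem 3.1 of [13] carries this over to (SGIVIP), and also extends a theorem of Kassay and Kolumbán [10]. Both [14] and [13] note that a dense set need not be segment-dense. We ask which sets $C_0$ make the existence theorem true.

The closest work known to us is by László and Viorel [11,12], who introduced self-segment-dense sets. They showed that such sets cannot be replaced by weakly dense sets in their versions of Ky Fan's inequality. Their counterexample, the bifunction $\langle u,v\rangle-1$ on the unit ball of $\ell^2$, does not come from a variational inequality. In another direction, Aussel and Hadjisavvas [2] obtained existence under quasimonotonicity, assumed at every point.

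Section 2 collects the tools. In Section 3 we observe that the argument of [13] works for every *radially dense* set $C_0$. Section 4 contains the main result, which is the converse: if $C$ is weakly compact, convex and of dimension at least two, then the theorem fails for every set that is not radially dense, and it fails already for (SVIP). Section 5 shows that multivaluedness is essential for this answer. If $C$ also has interior points, the exact condition for single-valued maps is norm density. We show there that the interior cannot be dispensed with.

## 2. Preliminaries

We write $\operatorname{co}A$ for the convex hull of $A$. Topological terms in a Banach space refer to the norm unless stated otherwise.

**Definition 2.1.** Let $C$ be convex. A set $C_0\subseteq C$ is

(a) *segment-dense* [14] if every $u\in C$ is a cluster point of $[u,v]\cap C_0$ for some $v\in C_0$;

(b) *self-segment-dense* [12] if it is dense in $C$ and $[u,v]\cap C_0$ is dense in $[u,v]$ for all $u,v\in C_0$.

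**Definition 2.2.** A subset $U$ of a convex set $C$ is *radially open* if, for all $u\in U$ and $z\in C$, we have $u+t(z-u)\in U$ for all small $t>0$. Equivalently, $U\cap I$ is open in $I$ for every segment $I\subseteq C$. A set is *radially dense* if it meets every nonempty radially open set.

The radially open sets form the classical *radial* or *core topology*; see [9] and its references. Every segment-dense set is radially dense, and every radially dense set is dense.

**Lemma 2.1** (Berge [5]). *Let $A,B$ be Hausdorff spaces and let $S:A\to2^B$ have nonempty compact values.*

(a) *If $S$ and $f:A\times B\to\mathbb R$ are upper semicontinuous, so is $a\mapsto\max_{b\in S(a)}f(a,b)$.*

(b) *If $B$ is compact and $S$ has closed graph, then $S$ is upper semicontinuous.*

**Theorem 2.1** (Fan [8]). *Let $C\subseteq Y$ be convex and let $G:C\to2^C$ have relatively closed values, one of them compact. If $G$ is a KKM map, that is, $\operatorname{co}A\subseteq\bigcup_{v\in A}G(v)$ for every finite $A\subseteq C$, then $\bigcap_{v\in C}G(v)\neq\emptyset$.*

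We also use the following facts about real Banach spaces.

**Theorem 2.2.**

(a) [1] *The closed linear span of a weakly compact set admits a bounded linear injection into some $c_0(\Gamma)$.*

(b) [7,15] *The spaces $c_0(\Gamma)$ and all reflexive spaces have an equivalent norm whose square is continuously Fréchet differentiable.*

(c) [4] *A bounded linear surjection between Banach spaces has a continuous, possibly nonlinear, right inverse.*

(d) [6] *The support points of a closed convex set, that is, its points at which some nonzero continuous linear functional attains its maximum over the set, are dense in its boundary.*

## 3. Existence of solutions of (SGIVIP)

The next statement is [13, Theorem 3.1] with radial density in place of segment density. The proof follows [13], except for the use of the set $Z$.

**Theorem 3.1.** *Let $C\subseteq Y$ be convex and let $C_0$ be radially dense in $C$. Let $T:C\times C\to2^X$ and $F:X\times C\times C\to2^{\mathbb R}$ have nonempty compact values. Suppose that $F$ is upper semicontinuous, that $F(x,u,u)=\{0\}$, and that*

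$$F(x,\lambda v+(1-\lambda)w,u)\subseteq\lambda F(x,v,u)+(1-\lambda)F(x,w,u)-\mathbb R_+$$

*for all $x\in X$, $u,v,w\in C$ and $\lambda\in[0,1]$. Assume further:*

(i) *For $u\in C$ and $v\in C_0$, $\sup F(T(u,u),v,u)\ge0$ implies $\sup F(T(v,u),v,u)\ge0$.*

(ii) *$T(v,\cdot)$ is upper semicontinuous for $v\in C_0$, and $T(\cdot,u)$ is upper semicontinuous on segments for $u\in C$.*

(iii) *There are a compact set $K\subseteq C$ and $\tilde u\in C$ with $\sup F(T(u,u),\tilde u,u)<0$ for all $u\in C\setminus K$.*

*Then (SGIVIP) has a solution.*

**Proof.** Put $\psi(w,v,u)=\sup F(T(w,u),v,u)$. This function is convex in $v$ and vanishes for $v=u$. Let $G(v)$ be the closure in $C$ of $\{u:\psi(u,v,u)\ge0\}$. For a convex combination $u=\sum\lambda_iv_i$ we have $0\le\sum\lambda_i\psi(u,v_i,u)$, so $G$ is a KKM map. By (iii), $G(\tilde u)$ is compact. Theorem 2.1 gives $\bar u\in\bigcap_vG(v)$.

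For $v\in C_0$, the set $\{u:\psi(v,v,u)\ge0\}$ is closed by (ii) and Lemma 2.1(a), so it contains $G(v)$ by (i). Hence

$$C_0\subseteq Z:=\{v\in C:\psi(v,v,\bar u)\ge0\}.$$

Again by (ii) and Lemma 2.1(a), $Z$ meets each segment in a closed set. Thus $C\setminus Z$ is radially open and misses $C_0$, so $Z=C$.

For $u\in C$ and $u_t=\bar u+t(u-\bar u)$, $0<t\le1$, we now have

$$0\le\psi(u_t,u_t,\bar u)\le t\,\psi(u_t,u,\bar u).$$

Dividing by $t$ and letting $t\downarrow0$ gives $\psi(\bar u,u,\bar u)\ge0$, by upper semicontinuity on the segment. □

**Example 3.1.** If $C\subseteq\mathbb R^n$ is convex, every self-segment-dense set $C_0$ is radially dense.

Indeed, let $Z$ be its radial closure. We show by induction on $k$ that $Z$ contains $\operatorname{co}\{a_0,\dots,a_k\}$ whenever all $a_i\in C_0$. This is clear for $k\le1$. For $k\ge2$, write a point of this hull as $\lambda b+(1-\lambda)c$, with $b\in[a_0,a_1]$ and $c\in\operatorname{co}\{a_2,\dots,a_k\}$. It is a limit, along one segment, of points $\lambda b'+(1-\lambda)c\in Z$ with $b'\in[a_0,a_1]\cap C_0$. So it lies in $Z$. Hence $Z$ contains the dense convex set $\operatorname{co}C_0$, and with it the relative interior of $C$. Therefore $Z=C$.

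In particular, Theorem 3.1 applies to the rational points of a planar convex body, although $\mathbb Q^2$ is the example given in [13] of a set that is not segment-dense.

## 4. Nonexistence of solutions of (SVIP)

The construction has two stages. We first build a map that is pseudomonotone everywhere and whose solution set is an arc avoiding $C_0$. We then shrink its values away from $C_0$ so that all these solutions disappear. The second stage needs an arc whose endpoint is isolated in it for the radial topology, which the first lemma supplies.

**Lemma 4.1.** *Let $U\subseteq\mathbb R^2$ be radially open with $0\in U$. There are a basis $d_1,d_2$ of $\mathbb R^2$, a number $a>0$ and a Lipschitz function $\gamma:[0,a]\to\mathbb R$ such that*

$$\gamma(0)=0,\qquad\gamma>0\ \text{ on }(0,a],\qquad\lim_{s\downarrow0}\gamma(s)/s=0,\tag{4.1}$$

*and $sd_1+\gamma(s)d_2\in U$ for all $s\in[0,a]$.*

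**Proof.** The sets

$$G_n=\{\sigma\in\mathbb R:(s,\sigma s)\in U\text{ for }0\le s\le1/n\}$$

cover $\mathbb R$. By Baire's theorem there are $n$ and a bounded interval $(\alpha,\beta)$ in which $G=G_n\cap(\alpha,\beta)$ is dense. Put $a=1/n$ and $s_k=2^{-k}a$, and choose $\sigma_0\in G$.

Given $\sigma_k\in G$, let $P_k=(s_k,\sigma_ks_k)\in U$. For small $\tau\ge0$ the point $P_k-\tau(1,\beta)$ lies in $U$. The ratio of its second coordinate to its first is

$$\sigma_k-\frac{\tau(\beta-\sigma_k)}{s_k-\tau},$$

which is continuous and strictly decreasing in $\tau$. We may therefore choose $\tau_k\in(0,s_k/2)$ so that $Q_k=P_k-\tau_k(1,\beta)$ satisfies $[P_k,Q_k]\subseteq U$ and has ratio $\sigma_{k+1}\in G$. Then $[Q_k,P_{k+1}]\subseteq U$ as well, by the definition of $G$.

All these segments, together with the origin, form the graph of a function $\eta$ on $[0,a]$. Their slopes lie in $[\alpha,\beta]$, so $\eta$ is Lipschitz. Moreover $\sigma_{k+1}\le\eta(s)/s\le\sigma_k$ on $[s_{k+1},s_k]$, and $\sigma_k$ decreases strictly to a limit $\sigma$. Take $d_1=(1,\sigma)$, $d_2=(0,1)$ and $\gamma(s)=\eta(s)-\sigma s$. □

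We next work in Euclidean $\mathbb R^3$, with standard basis $e_1,e_2,e_3$. For a Lipschitz function $\gamma$ on $[0,a]$ and $p\in\mathbb R^3$, put

$$c(p)=\min\{a,\max\{0,p_1\}\},\qquad\pi(p)=\big(c(p),\gamma(c(p)),0\big),\qquad\rho(p)=p-\pi(p).$$

The first coordinate of $\rho(p)$ is $p_1-c(p)$, so

$$\pi\big(p+t\rho(p)+se_3\big)=\pi(p)\qquad(t\ge0,\ s\in\mathbb R).\tag{4.2}$$

Let $L\ge1$ be a Lipschitz constant of $\pi$, and let $B$ be a bounded subset of $\{p:p_3\ge0\}$. Set $g(r)=\kappa r^{2L}$, where $\kappa>0$ is so small that

$$(1+L)\,g(|\rho(p)|)\le\tfrac12|\rho(p)|\qquad(p\in B).\tag{4.3}$$

For $p\in B$ define

$$S(p)=\{y\in\mathbb R^3:|y|\le1,\ y_3\ge0,\ y\cdot\rho(p)\ge g(|\rho(p)|)\}.\tag{4.4}$$

This compact convex set contains $\rho(p)/|\rho(p)|$ if $\rho(p)\ne0$, and contains $0$ otherwise. The graph of $S$ is closed in $B\times\mathbb R^3$.

**Lemma 4.2.** *For all $p,q\in B$,*

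$$\max_{y\in S(q)}y\cdot(p-q)\ge0\quad\text{implies}\quad\max_{y\in S(p)}y\cdot(p-q)\ge0.$$

**Proof.** Assume that $y\cdot(q-p)>0$ for all $y\in S(p)$. We must prove the same for all $y\in S(q)$. Since $0\notin S(p)$, we have $r:=|\rho(p)|>0$.

Let $k$ be the point nearest to $\rho(p)$ in the closed convex cone

$$K=\{\lambda(q-p)-\beta e_3:\lambda,\beta\ge0\}.$$

Suppose that $|\rho(p)-k|\ge g(r)$. The unit vector $y$ in the direction of $\rho(p)-k$ satisfies $y\cdot k=0$ and $y\cdot k'\le0$ for $k'\in K$. Then $y\in S(p)$ and $y\cdot(q-p)\le0$, a contradiction. Hence there are $\lambda,\beta\ge0$ with

$$\lambda(q-p)=\rho(p)+\beta e_3+\xi,\qquad|\xi|<g(r).$$

As the third coordinate of $\rho(p)$ is nonnegative, $|\rho(p)+\beta e_3|\ge r>g(r)$. So $\lambda>0$.

Put $t=1/\lambda$ and $\zeta=\pi(q)-\pi(p)$. By (4.2), $|\zeta|\le Lt|\xi|$. Also

$$\rho(q)=(1+t)\rho(p)+t\beta e_3+t\xi-\zeta.\tag{4.5}$$

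Thus (4.3) gives

$$|\rho(q)|\ge(1+t)r-(1+L)t\,g(r)\ge(1+t/2)r.$$

By Bernoulli's inequality,

$$g(|\rho(q)|)\ge(1+t/2)^{2L}g(r)\ge(1+Lt)g(r)>|\xi+\zeta|.$$

Finally, (4.5) yields $(1+t)\lambda(q-p)=\rho(q)+\beta e_3+\xi+\zeta$. For $y\in S(q)$ we conclude that

$$(1+t)\lambda\,y\cdot(q-p)\ge g(|\rho(q)|)-|\xi+\zeta|>0.\qquad\square$$

The third coordinate will account for all remaining directions of the Banach space, by means of the next lemma.

**Lemma 4.3.** *Let $C$ be a weakly compact convex subset of a Banach space $E$, and let $E_2$ be a two-dimensional subspace of the closed linear span $E_0$ of $C$. There are a bounded continuous function $\varphi:C\to[0,\infty)$, vanishing exactly on $C\cap E_2$, and a continuous map $D:C\to E^*$ such that*

$$\langle D(w),z-w\rangle\le\varphi(z)-\varphi(w)\qquad(w,z\in C).$$

**Proof.** Let $Q$ be a bounded projection of $E_0$ with kernel $E_2$. Take an injection $A:E_0\to c_0(\Gamma)$ and a norm on $c_0(\Gamma)$ as in Theorem 2.2(a),(b). Then $\varphi(w)=\|AQw\|^2$ is convex and continuously differentiable on $E_0$. Let $D$ be the composition of $\varphi'$ with a continuous right inverse of the restriction map $E^*\to E_0^*$. □

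In a Hilbert space one can simply take $\varphi=\operatorname{dist}(\cdot,E_2)^2$. We now prove the main result.

**Theorem 4.1.** *Let $C$ be a weakly compact convex set of dimension at least two in a real Banach space $E$. Suppose that $C_0\subseteq C$ is not radially dense. Then there is a map $T:C\to2^{E^*}$, with nonempty compact convex values of dimension at most three, such that:*

(i) *$T$ is upper semicontinuous on every segment in $C$, and is upper semicontinuous as a map on $C$ at every point of $C_0$.*

(ii) *$T$ is pseudomonotone at every point of $C_0$.*

(iii) *(SVIP) has no solution.*

**Proof.** The proof has six parts.

(a) *The arc.* Let $U$ be a nonempty radially open subset of $C\setminus C_0$. Choose a nondegenerate triangle $\Delta\subseteq C$ with a vertex in $U$. The intersection of $U$ with the relative interior of $\Delta$ is nonempty and radially open in the plane of $\Delta$. After a translation it contains $0$. By Lemma 4.1 it contains an arc

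$$M=\{sd_1+\gamma(s)d_2:0\le s\le a\},$$

where $\gamma$ is Lipschitz and satisfies (4.1).

Choose $x_1,x_2\in E^*$ with $\langle x_i,d_j\rangle=\delta_{ij}$, and apply Lemma 4.3 to $E_2=\operatorname{span}\{d_1,d_2\}$. For $w\in C$ and $y\in\mathbb R^3$ put

$$\Phi(w)=\big(\langle x_1,w\rangle,\langle x_2,w\rangle,\varphi(w)\big),\qquad\Lambda_wy=y_1x_1+y_2x_2+y_3D(w).$$

Then

$$\langle\Lambda_wy,z-w\rangle\le y\cdot(\Phi(z)-\Phi(w))\qquad(w,z\in C,\ y_3\ge0).\tag{4.6}$$

Define $S$ by (4.4) with $B=\Phi(C)$. The functions

$$r(w)=|\rho(\Phi(w))|,\qquad h(w)=\gamma\big(c(\Phi(w))\big)$$

are continuous on $C$, and $r$ vanishes exactly on $M$.

(b) *Separation of the endpoint.* Let

$$V_+=\{w\in U:r(w)<h(w)/2\},$$

$$V_-=\{0\}\cup\{w\in U:r(w)>h(w)/2,\ \langle x_1,w\rangle<a\}.$$

These are disjoint subsets of $U$, and $M\setminus\{0\}\subseteq V_+$. We claim that both are radially open. By continuity, only the point $0\in V_-$ needs attention.

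Let $z\in C\setminus\{0\}$ and $z_i=\langle x_i,z\rangle$. For small $t>0$ we have $tz\in U$ and $tz_1<a$. If $z_1\le0$, then $tz\notin M$, so $r(tz)>0=h(tz)$. If $z_1>0$, then

$$h(tz)=\gamma(tz_1)>0,\qquad r(tz)\ge|tz_2-\gamma(tz_1)|.$$

The last expression equals $h(tz)$ when $z_2=0$. When $z_2\ne0$, it exceeds $h(tz)$ for small $t$, because $\gamma(tz_1)=o(t)$. In every case $tz\in V_-$ for small $t>0$.

(c) *The map.* Define

$$R(w)=\begin{cases}S(\Phi(w))\cap\{y:\pm y_1\ge1/2\}&\text{if }w\in V_\pm,\\ S(\Phi(w))&\text{otherwise,}\end{cases}\qquad T(w)=\Lambda_wR(w).$$

The values are compact, convex and of dimension at most three. To see that they are nonempty, let $w\in V_\pm$ and write $\rho=\rho(\Phi(w))$. On $V_+$ we have $h>0$, so $\langle x_1,w\rangle>0$ and $\rho_1\ge0$. On $V_-$ we have $\langle x_1,w\rangle<a$, so $\rho_1\le0$.

If $\rho=0$, then $\pm e_1\in R(w)$. Otherwise the vector $y=\frac12(\rho/|\rho|\pm e_1)$ satisfies

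$$|y|\le1,\qquad y_3\ge0,\qquad\pm y_1\ge\tfrac12,\qquad y\cdot\rho\ge\tfrac12|\rho|\ge g(|\rho|),$$

so $y\in R(w)$.

(d) *Proof of* (i). Let $I\subseteq C$ be a segment. The graph of $R|_I$ is obtained from the closed graph of $(S\circ\Phi)|_I$ by removing the two sets

$$(V_\pm\cap I)\times\{y:\pm y_1<1/2\}.$$

These are open in $I\times\mathbb R^3$ by (b). So $R|_I$ is upper semicontinuous by Lemma 2.1(b).

The map $S\circ\Phi$ is upper semicontinuous on $C$, contains $R$ everywhere, and agrees with $R$ on $C_0$. Hence $R$ is upper semicontinuous at each point of $C_0$. Both properties pass to $T$, since $(w,y)\mapsto\Lambda_wy$ is continuous and $R$ has compact values.

(e) *Proof of* (ii). Let $u\in C$ and $v\in C_0$ satisfy $\sup\langle T(u),v-u\rangle\ge0$. By (4.6), some $y\in R(u)\subseteq S(\Phi(u))$ has $y\cdot(\Phi(v)-\Phi(u))\ge0$. Lemma 4.2 gives $y'\in S(\Phi(v))=R(v)$ with the same property. Applying (4.6) with $w=v$ and $z=u$, we get

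$$\langle\Lambda_vy',v-u\rangle\ge y'\cdot(\Phi(v)-\Phi(u))\ge0.$$

(f) *Proof of* (iii). If $w\in C\setminus M$, choose $z\in M$ with $\Phi(z)=\pi(\Phi(w))$. By (4.4) and (4.6),

$$\sup\langle T(w),z-w\rangle\le-g(r(w))<0.$$

If $w\in M$, then $w\in V_\pm$ for one of the signs. Since $w$ is relatively interior to $\Delta$, the point $z=w\mp\varepsilon d_1$ lies in $C\cap E_2$ for small $\varepsilon>0$. Then $\Phi(z)-\Phi(w)=\mp\varepsilon e_1$, and (4.6) gives

$$\sup\langle T(w),z-w\rangle\le-\varepsilon/2<0.$$

Thus no point of $C$ is a solution. □

**Corollary 4.1.** *Let $C$ be a weakly compact convex set of dimension at least two in a real Banach space $E$, and let $Y$ be $E$ with its weak topology. For $C_0\subseteq C$ the following are equivalent:*

(a) *$C_0$ is radially dense in $C$.*

(b) *(SGIVIP) is solvable for all $X$, $T$ and $F$ satisfying the remaining hypotheses of Theorem 3.1.*

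(c) *(SVIP) is solvable for every $T:C\to2^{E^*}$ with nonempty compact convex values that is upper semicontinuous on segments and pseudomonotone at each point of $C_0$.*

**Proof.** Theorem 3.1 gives (a)⇒(b), and Theorem 4.1 gives (c)⇒(a). For (b)⇒(c), take $X=E^*$, $K=C$, the map $(u,v)\mapsto T(u)$, and $F(x,v,u)=\{\langle x,v-u\rangle\}$. This $F$ is continuous because $C$ is bounded. □

**Example 4.1.** Let $C$ be the closed unit disc. Choose inductively a dense sequence in $C$ with no three collinear points, and let $C_0$ be its range. Each segment contains at most two points of $C_0$, so $C\setminus C_0$ is nonempty and radially open. Thus Theorem 3.1 and Corollary 3.3 of [13] become false in $\mathbb R^2$ if "segment-dense" is replaced by "dense".

**Example 4.2.** Let $C$ be the closed unit ball of $\ell^2$ and $C_0$ the set of its finitely supported elements. A segment either lies in $C_0$ or meets it in at most one point, so $C_0$ is not radially dense. Yet $C_0$ is convex and norm dense. Hence self-segment density, which suffices in finite dimensions by Example 3.1, does not suffice in $\ell^2$.

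**Remark 4.1.** The restriction on the dimension is needed. If $C$ is a segment, then (c) holds even for $C_0=\emptyset$, by Kakutani's fixed point theorem.

## 5. Single-valued and quasimonotone maps

Lin et al. also consider the stronger form of (1.1) in which the second supremum is replaced by an infimum, under the name *weak pseudomonotonicity*. The two forms coincide for single-valued maps. The stronger one implies property (a) below.

**Definition 5.1** (cf. [2,14]). A map $T:C\to2^{E^*}$ is

(a) *quasimonotone at* $v$ if, for all $u\in C$, $\sup\langle T(u),v-u\rangle>0$ implies $\inf\langle T(v),v-u\rangle\ge0$;

(b) *upper sign-continuous* if, for all $u,z\in C$, the inequalities $\inf\langle T(u+t(z-u)),z-u\rangle\ge0$ for all $t\in(0,1)$ imply $\sup\langle T(u),z-u\rangle\ge0$.

A map with nonempty compact values that is upper semicontinuous on segments satisfies (b).

The examples in this section use one planar field. Identify $\mathbb R^2$ with $\mathbb C$ and put

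$$b(0)=1,\qquad b(re^{i\theta})=\exp\Big(i\min\Big\{2\pi,\frac{\theta}{\min\{r,1\}}\Big\}\Big)\quad(r>0,\ 0\le\theta\le2\pi).$$

It has no zeros and equals $p/|p|$ for $|p|\ge1$. It is continuous off the origin and equals $1$ on an initial part of each ray from the origin. Hence it is continuous on every segment.

**Theorem 5.1.** *Let $E$ be a real Banach space of dimension at least two, and let $C\subseteq E$ be weakly compact and convex with nonempty interior. For $C_0\subseteq C$ the following are equivalent:*

(a) *$C_0$ is norm dense in $C$.*

(b) *(SVIP) is solvable for every upper sign-continuous $T$ with nonempty bounded values that is quasimonotone at each point of $C_0$.*

(c) *(SVIP) is solvable for every single-valued $T$ that is continuous on segments and pseudomonotone at each point of $C_0$.*

**Proof.** (a)⇒(b). We first find $m\in C$ and $\delta>0$ such that

$$\inf\langle T(v),v-m\rangle\ge0\qquad\text{for all }v\in C_0\text{ with }\|v-m\|<\delta.\tag{5.1}$$

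Here we use the alternative of Aussel and Hadjisavvas [2]. The sets

$$H(w)=\{u\in C:\inf\langle T(w),w-u\rangle\ge0\}$$

are convex and weakly compact. If $H$ is a KKM map, Theorem 2.1 gives $m$. Otherwise there are a convex combination $m=\sum\lambda_iw_i$ and $x_i\in T(w_i)$ with $\langle x_i,m-w_i\rangle>0$ for all $i$. For $v\in C_0$ near $m$, quasimonotonicity at $v$ gives $w_i\in H(v)$ for all $i$. Hence $m\in H(v)$, which is (5.1).

Suppose that $m$ is not a solution. Since $T(m)$ is bounded, the set

$$W=\{z\in\operatorname{int}C:\sup\langle T(m),z-m\rangle<0\}$$

is nonempty and open. For integers $n>1/\delta$ put

$$K_n=\bigcap\{H(v):v\in C_0,\ \|v-m\|<1/n\}.$$

These sets are closed and convex, and contain $m$.

Let $z\in W$. By upper sign-continuity, some $u=m+t(z-m)$ with $0<t<1$ satisfies $\sup\langle T(u),m-u\rangle>0$. Quasimonotonicity at the points of $C_0$ near $m$ gives $u\in K_n$ for all large $n$. Therefore

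$$W\subseteq\bigcup_n\big(m+n(K_n-m)\big).$$

By Baire's theorem some $K_n$ has interior points, and by convexity it has them arbitrarily near $m$. Choose $v\in C_0\cap\operatorname{int}K_n$ with $\|v-m\|<1/n$. Then $v\in\operatorname{int}H(v)$, which forces $T(v)=\{0\}$. So $v$ is a solution.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $C_0$ is not dense. The space $E$ is reflexive. By Theorem 2.2(b) we may write $E=\mathbb R^2\oplus E'$ and renorm it so that $\|(p,z)\|^2=|p|^2+\|z\|^2$ and $N=\frac12\|\cdot\|^2$ is continuously differentiable. After a translation and a dilation, the closed ball of radius $2$ about $0$ lies in $(\operatorname{int}C)\setminus C_0$. For $u=(p,z)$ put

$$T(u)=N'(u)+\chi(u)\,(b(p)-p,\,0),\qquad\chi(u)=\min\{1,\max\{0,2-\|u\|\}\}.$$

This map is continuous on segments. It has no zeros: if $z\ne0$, then $\langle T(u),(0,z)\rangle=\|z\|^2$; if $z=0$, its first component is $b(p)$ for $|p|\le1$ and a positive multiple of $p$ otherwise. So no interior point of $C$ is a solution. Any other point has $\|u\|>2$ and $\langle T(u),0-u\rangle=-\|u\|^2<0$.

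Finally, let $v\in C_0$ and $\langle T(u),v-u\rangle\ge0$. Then $N(u)\le N(v)$. This is clear if $\|u\|\le2$, and follows from the convexity of $N$ otherwise. Hence $\langle T(v),v-u\rangle\ge N(v)-N(u)\ge0$, and (c) fails. □

The next result shows that the interior is needed in Theorem 5.1.

**Theorem 5.2.** *Let $C$ be a nonempty weakly compact convex subset of a separable real Banach space $E$. Suppose that $C$ has empty interior and lies in no closed hyperplane. Then there are a norm dense set $C_0\subseteq C$ and a single-valued $T:C\to E^*$, continuous on segments and pseudomonotone at each point of $C_0$, for which (SVIP) has no solution.*

**Proof.** The hypotheses imply that $C$ is infinite-dimensional, and so is each of its nonempty relatively open subsets. By Theorem 2.2(d) we can choose inductively a dense, linearly independent sequence $(v_k)$ of support points of $C$. Let $C_0$ be its range, and let $y_k\ne0$ attain its maximum over $C$ at $v_k$. No $y_k$ is constant on $C$.

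Choose a continuous affine map $P:E\to\mathbb R^2$, with linear part $P_0$, such that the closed unit disc lies in the interior of $P(C)$. The map $A(u)=P_0^*b(Pu)$ is continuous on segments. Its variational inequality has no solution, since $b$ has no zeros and $b(p)\cdot(0-p)<0$ for $|p|\ge1$.

For each $k$ there is $z_k\in C$ with

$$\langle A(v_k),v_k-z_k\rangle>0,\qquad\langle y_k,v_k-z_k\rangle>0.$$

To obtain it, take a point satisfying the first inequality and move it slightly towards one satisfying the second.

Extend $(v_k)$ to a Hamel basis of $E$, and let $\|\cdot\|_1$ be the sum of the absolute values of the coordinates. Put

$$\beta_k(u)=\max\Big\{0,\min\big\{\tfrac12-\|u-v_k\|_1,\ \langle A(u),u-z_k\rangle,\ \langle y_k,u-z_k\rangle\big\}\Big\}$$

and $\chi_k=\min\{1,\beta_k/\beta_k(v_k)\}$. These functions are continuous on segments, and the sets $\{\chi_k>0\}$ have mutual $\|\cdot\|_1$-distance at least $1$. Hence

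$$T(u)=A(u)+\sum_k\chi_k(u)\big(y_k-A(u)\big)$$

is continuous on segments.

Since $T(v_k)=y_k$, the conclusion of (1.1) always holds at $v_k$. If $\chi_k(u)>0$ for some $k$, then $\langle T(u),z_k-u\rangle<0$. At all other points $T(u)=A(u)$. So there is no solution. □

**Remark 5.1.** Two devices used above have counterparts in the theory of functions continuous on lines; see [3] and its references. The cusp $V_+$ and the field $b$ use the mechanism of the classical example $xy^2/(x^2+y^4)$. Baire's theorem is applied there to the rays from a point, as it is in Lemma 4.1 and Theorem 5.1.
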